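# Near-linear-size formulations with the strength of the Hess model for political districting

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hess model for political districting has a strong linear programming bound but uses $n^2$ variables. Zhang, Validi, Buchanan, and Hicks gave a perfect $O(n)$-size formulation of contiguity in planar graphs and asked for a better way to impose population balance. We give one for the objective of population-weighted distance to district centers. For every planar graph and every $\varepsilon\in(0,1]$, we construct a formulation whose bound is at least the Hess bound divided by $1+\varepsilon$, at every fractional choice of centers and with no change to the population limits. For hop distances and population cap $U$, its size is $O(\varepsilon^{-9}n\log^3 n\log U)$. The loss of $\varepsilon$ is necessary: on some edge-weighted planar graphs, matching the Hess bound exactly takes $\Omega(n^2/\log n)$ inequalities. For Euclidean distances and the slightly weaker standard relaxation of capacitated $k$-median, size $O(n/\varepsilon^2)$ suffices.

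## 1 Introduction

A districting plan groups the $n$ geographic units of a state into $k$ districts, each contiguous and each with population between given limits $L$ and $U$. Compactness is often measured by giving each district a center and adding up the distances from people to their centers.

The classical integer program for this objective is due to Hess et al. [14]. It has a variable for each pair of units, which is prohibitive when the units are census blocks. Zhang, Validi, Buchanan, and Hicks [21] proposed a model of size $O(n)$ for planar graphs in which contiguity is described perfectly and population is carried by a single flow. In their experiments the larger model won. With contiguity constraints added, it solved ten of eleven instances without branching, while the linear-size model needed up to 55,429 nodes. They identified population balance as the bottleneck and left open how to impose it better.

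This raises a basic question: does the strength of the Hess model depend on its quadratic size? We show that exact strength does, and that strength up to a factor $1+\varepsilon$ does not.

- For shortest-path distances in planar graphs, a formulation of near-linear size attains the Hess bound up to a factor $1+\varepsilon$ (Theorem 2). It can be added to the model of [21] without removing any integer solution, and the guarantee survives branching on the centers (Corollary 1).
- For Euclidean distances, a formulation of linear size does the same for the standard relaxation of capacitated $k$-median (Theorem 3).
- For $\varepsilon=0$, every formulation needs $\Omega(n^2/\log n)$ inequalities on some edge-weighted planar graphs (Theorem 4).

The construction groups pairs of units into blocks of nearly equal distance. Within a block, centers that draw similar populations share their assignment variables. Sharing creates small population errors, and these are dangerous because correcting them might require sending people very far. The main step is to show that the dual prices of the Hess model can be chosen so that such errors are always cheap.

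The results are theoretical, and we report no experiments. They concern unsquared distances, as in [21], and the benchmark is the Hess relaxation without contiguity constraints.

## 2 Background and Literature Review

Let $d$ be a metric on a set $V$ of $n\ge2$ units. The populations $p_i\ge0$, the number of districts $1\le k\le n$, and the limits $0\le L\le U$ are integers, with $U\ge2$. We write $p(X)=\sum_{i\in X}p_i$, and likewise for other vectors, and $x^+=\max\{x,0\}$. The fractional choices of centers form the set $\mathcal S=\{s\in[0,1]^V\mid s(V)=k\}$.

For $s\in\mathcal S$, the *Hess bound* is

$$
\begin{aligned}
H(s)=\min\quad&\sum_{i,j\in V}p_id_{ij}z_{ij}&&&&\text{(1a)}\\
\text{s.t.}\quad&\sum_{j\in V}z_{ij}=1&&\forall i\in V&&\text{(1b)}\\
&Ls_j\le\sum_{i\in V}p_iz_{ij}\le Us_j&&\forall j\in V&&\text{(1c)}\\
&0\le z_{ij}\le s_j&&\forall i,j\in V&&\text{(1d)}\\
&z_{jj}=s_j&&\forall j\in V,&&\text{(1e)}
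\end{aligned}
$$

with $H(s)=\infty$ if the constraints are infeasible. The relaxation of the Hess model minimizes $H$ over $\mathcal S$. A *plan* is a binary solution $(s,z)$ with $s\in\mathcal S$, and its *cost* is (1a). Plans need not be contiguous. Dropping (1e) gives a bound $H^\circ(s)\le H(s)$, which for $L=0$ is the standard relaxation of uniform capacitated $k$-median [2, 16].

Consider a linear system in $s$, a cost variable $\theta$, and auxiliary variables. We call it

- *valid* if $(s,\theta)$ extends to a solution whenever $s$ and $\theta$ are the centers and cost of a plan;
- *$\varepsilon$-strong* if every solution satisfies $s\in\mathcal S$ and $H(s)\le(1+\varepsilon)\theta$.

Its *size* is its total number of variables, constraints, and nonzeros.

In the model of [21], $d$ is hop distance in a connected planar graph $G$, whose bidirected arc set we denote by $\vec E$. Variables $(s,x)$ range over the convex hull of spanning out-forests with $k$ roots, where $s$ marks the roots and $x$ the arcs. This polytope is given an extended formulation of size $O(n)$. The model requires $(s,x)$ to be binary and minimizes $f(\vec E)$ subject to

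$$
Ls_i\le g_i\le Us_i,\qquad g_i+\sum_jf_{ji}=p_i+\sum_jf_{ij},\qquad 0\le f_{ij}\le(U-p_i)x_{ij}.\tag{2}
$$

Its relaxation typically gives no information.

**Proposition 1** *If $p(V)>0$, $L\le p(V)/k\le U$, and $p_i\le p(V)/k$ for all $i$, then the relaxation of this model has value zero.*

*Proof* Set $s_i=kp_i/p(V)$, $g=p$, and $f=0$. Then $s\in\mathcal S$, so $s$ is a convex combination of indicator vectors of $k$-sets. Each $k$-set is the root set of a spanning out-forest, and the same combination of these forests gives $x$. Constraints (2) hold. □

Smaller location models have a long history. Radius formulations [9] compress the uncapacitated problem, but remain quadratic when there are many distinct distances. Benders decomposition [11] trades assignment variables for a large family of cuts. Demand aggregation [12] changes the instance, and Lagrangian variable fixing [19] carries no worst-case size guarantee. We know of no earlier near-linear-size formulation for planar graphs that stays within a constant factor of $H$ or $H^\circ$.

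## 3 Extended Formulation for Population Balance

Fix $\delta\in(0,1]$. A *$\delta$-block* is a product $b=A\times B$ of disjoint nonempty subsets of $V$ such that $\rho_b\le d_{ij}\le(1+\delta)\rho_b$ for all $(i,j)\in b$, where $\rho_b$ is the least of these distances. Its *weight* is $|A|+|B|$. A *$\delta$-partition* is a partition of the ordered pairs of distinct units into $\delta$-blocks. Its weight is the sum of their weights.

Call a pair $(i,j)$ *light* if $p_i+p_j<L$, *heavy* if $p_i+p_j>U$, and *medium* otherwise. A block is *uniform* if all its pairs have the same type.

**Lemma 1** *A $\delta$-partition of weight $W$ can be refined into a $\delta$-partition of weight $O(W\log n)$ whose blocks are uniform.*

*Proof* Take a block $A\times B$ and sort both sides by population. Halve them repeatedly, so that at level $t$ each side is cut into $2^t$ consecutive, possibly empty, intervals. The products of these intervals form a grid of cells. Stop when all intervals have at most one element.

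Along a diagonal on which both indices increase, the sums $p_i+p_j$ do not decrease from one cell to the next. So each diagonal has at most two nonuniform cells, and level $t$ has $O(2^t)$ of them. Keep the maximal nonempty uniform cells. Level $t$ contributes $O(2^t)$ such cells, of total weight $O(|A|+|B|+2^t)=O(|A|+|B|)$. There are $O(\log n)$ levels. □

No refinement is needed when every unit has population below $L/2$.

Now fix a $\delta$-partition with uniform blocks, and let $\kappa_t=(1+\delta)^t$. For $0\le t\le\log_{1+\delta}U$, a center is in *class $t$* of block $b=A\times B$ if it lies in $B$ and draws a population in $[\kappa_t,\kappa_{t+1})$ from $A$. The variable $v^b_{jt}$ indicates that $j$ is such a center, and $w^b_{jt}$ is the population that it draws. The variable $u^b_{it}$ indicates that $i\in A$ is assigned to some center of this class.

For each block $b=A\times B$, each class $t$, and all $i\in A$ and $j\in B$, we impose

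$$
\begin{aligned}
&\textstyle\sum_{t'}v^b_{jt'}\le s_j&&\text{(3a)}\\
&0\le u^b_{it}\le\bar v^b_t,\qquad\textstyle\bar v^b_t=\sum_{j'\in B}v^b_{j't},\qquad v^b_{jt}\ge0&&\text{(3b)}\\
&\kappa_tv^b_{jt}\le w^b_{jt}\le\min\{\kappa_{t+1},p(A)\}\,v^b_{jt}&&\text{(3c)}\\
&\textstyle\sum_{i'\in A}p_{i'}u^b_{i't}=\sum_{j'\in B}w^b_{j't}.&&\text{(3d)}
\end{aligned}
$$

The blocks are linked by the following constraints, in which sums run over the variables that exist.

$$
\begin{aligned}
&\textstyle s_i+\sum_{b,t}u^b_{it}=1&&\forall i\in V:\ p_i>0&&\text{(3e)}\\
&\textstyle Ls_j\le p_js_j+\sum_{b,t}w^b_{jt}\le Us_j&&\forall j\in V&&\text{(3f)}\\
&\textstyle\theta\ge\sum_{b,t,j}\rho_bw^b_{jt},\qquad s\in\mathcal S.&&&&\text{(3g)}
\end{aligned}
$$

Constraints (3a)–(3c) take the place of the $n^2$ coupling constraints (1d). Constraints (3d) conserve population, (3e) assign every populated unit, and (3f) impose population balance.

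To measure what is lost, fix a solution, a block, and a class, and suppress the indices $b,t$. For $I\subseteq A$ and $J\subseteq B$, let

$$
\operatorname{ex}(I,J)=\sum_{i\in I}p_iu_i-w(B\setminus J)-p(I)\,v(J).
$$

The inequalities $\operatorname{ex}(I,J)\le0$ are the usual cut conditions for shipping the supplies $p_iu_i$ to the demands $w_j$ over arcs of capacity $p_iv_j$. All of them hold approximately, and the extreme ones hold exactly.

**Lemma 2** *We always have $\operatorname{ex}(I,J)\le\delta\,w(B)$. If $p(I)\in\{0,p(A)\}$ or $v(J)\in\{0,\bar v\}$, then $\operatorname{ex}(I,J)\le0$.*

*Proof* If $\bar v=0$, all variables of the class vanish. Otherwise let $X=\sum_{i\in I}p_iu_i$. By (3b)–(3d), $X\le p(I)\bar v$ and $X\le w(B)\le\kappa_{t+1}\bar v$. Hence

$$
X=\frac X{\bar v}\,v(J)+\frac X{\bar v}\,v(B\setminus J)\le p(I)v(J)+\kappa_{t+1}v(B\setminus J)\le p(I)v(J)+(1+\delta)\,w(B\setminus J),
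$$

which proves the first claim.

If $p(I)=0$, then $X=0$. If $p(I)=p(A)$, then $\operatorname{ex}(I,J)=w(J)-p(A)v(J)\le0$ by (3c). If $v(J)=0$, then $w(B\setminus J)=w(B)\ge X$. If $v(J)=\bar v$, then $X\le p(I)v(J)$. □

We turn to the dual of (1). Fix $s\in\mathcal S$, and let $P=\{i\mid p_i>0\}$ and $C=\{j\mid s_j>0\}$. Rows of $z$ outside $P$ affect neither cost nor balance, and they can always be filled because $s\in\mathcal S$. Let $\psi(x)=\max\{Lx,Ux\}$, and define

$$
\Phi(\alpha,\beta)=\sum_ip_i\alpha_i-\sum_js_j\psi(\beta_j)-\sum_jp_js_j(\alpha_j-\beta_j)-\sum_{i\ne j}p_is_j(\alpha_i-\beta_j-d_{ij})^+.
$$

This is the Lagrangian bound obtained by pricing row $i$ of (1b) at $p_i\alpha_i$ and each person sent to center $j$ at $\beta_j$. By linear programming duality, $H(s)=\sup\Phi$, including when $H(s)=\infty$. Only the coordinates $\alpha_i$ with $i\in P$ and $\beta_j$ with $j\in C$ matter.

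Because of (1e), nearby units can have very different prices. The next lemma says that, within a uniform block, the range of $\alpha$ on one side and the range of $\beta$ on the other need not overlap by much.

**Lemma 3** *For every real $\Theta<H(s)$ there are prices with $\Phi(\alpha,\beta)>\Theta$ and the following property. Let $i,i'\in P$ and $j,j'\in C$ have pairwise distances at most $R$, with $\{i,i'\}\cap\{j,j'\}=\varnothing$. If $(i,j)$ and $(i',j')$ have the same type, then*

$$
\min\{\alpha_i,\beta_{j'}\}-\max\{\alpha_{i'},\beta_j\}\le2R.
$$

*Proof* **Choosing the prices.** Take prices with $\Phi>\Theta$, and let $M>0$ bound their absolute values. Choose $0<\eta<1/M$ so small that

$$
\Phi(\alpha,\beta)-\frac\eta2\Big(\sum_ip_i\alpha_i^2+\sum_js_j\beta_j^2\Big)
$$

still exceeds $\Theta$ at these prices. Let $(\alpha,\beta)$ maximize this concave function over $\mathbb R^P\times[-M,M]^C$. The maximum exists because of the quadratic term, and $\Phi(\alpha,\beta)>\Theta$.

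The optimality conditions provide subgradients $\lambda_j\in\partial\psi(\beta_j)\subseteq[L,U]$ and a matrix $z\in\mathbb R^{P\times C}$ with the following properties. First, $0\le z_{ij}\le s_j$, and $z_{jj}=s_j$ for $j\in P\cap C$. Second, for $i\ne j$,

$$
z_{ij}>0\ \Rightarrow\ \alpha_i\ge\beta_j+d_{ij},\qquad z_{ij}<s_j\ \Rightarrow\ \alpha_i\le\beta_j+d_{ij}.\tag{4}
$$

Third, the row sums $r_i=\sum_jz_{ij}$ and the normalized loads $q_j=\sum_ip_iz_{ij}/s_j$ satisfy

$$
r_i=1-\eta\alpha_i,\qquad q_j\ge\lambda_j+\eta\beta_j\ \text{ if }\beta_j>-M,\qquad q_j\le\lambda_j+\eta\beta_j\ \text{ if }\beta_j<M.\tag{5}
$$

In particular, $\alpha_a>\alpha_c$ implies $r_a<r_c$. Since $\psi$ is convex, $\beta_a>\beta_c$ implies $q_a>q_c$.

**Two comparisons.** We claim:

(a) If $a,c\in P$ and $\alpha_a>\alpha_c+d_{ac}$, then $z_{al}\ge z_{cl}$ for all $l\in C\setminus\{c\}$. Moreover, $c\in C$ and $\alpha_a\le\beta_c+d_{ac}$.

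(b) If $a,c\in C$ and $\beta_a>\beta_c+d_{ac}$, then $z_{lc}=s_c$ for all $l\in P\setminus\{a\}$ with $z_{la}>0$. Moreover, $a\in P$ and $\alpha_a\le\beta_c+d_{ac}$.

For (a), suppose $l\ne c$ and $z_{cl}>0$. By (4), $\alpha_a>\beta_l+d_{cl}+d_{ac}\ge\beta_l+d_{al}$. So $z_{al}=s_l$, by (4) if $l\ne a$ and by definition if $l=a$. Since $r_a<r_c$, column $c$ must exist and satisfy $z_{ac}<z_{cc}=s_c$. Now apply (4).

For (b), suppose $l\ne a$ and $z_{la}>0$. Then $\alpha_l\ge\beta_a+d_{la}>\beta_c+d_{lc}$, so $z_{lc}=s_c$. Thus $z_{la}/s_a\le z_{lc}/s_c$ for all $l\ne a$. Since $q_a>q_c$, row $a$ must exist and satisfy $z_{ac}<s_c$. Again apply (4).

**The contradiction.** Let $\mu=\max\{\alpha_{i'},\beta_j\}$, and suppose that $\alpha_i$ and $\beta_{j'}$ both exceed $\mu+2R$. Applying (a) to $(i,i')$ and (b) to $(j',j)$ shows that $i',j'\in P\cap C$ and

$$
\max\{\alpha_{i'},\alpha_{j'}\}\le\mu+R<\min\{\beta_{i'},\beta_{j'}\}.\tag{6}
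$$

Hence $z_{i'j'}=z_{j'i'}=0$. Next we show that

$$
\frac{z_{li'}}{s_{i'}}+\frac{z_{lj'}}{s_{j'}}\le\frac{z_{lj}}{s_j}\qquad\forall l\in P\setminus\{i',j'\}.\tag{7}
$$

By (6), claim (b) applies to both $(i',j)$ and $(j',j)$. So the right side equals one whenever the left side is positive. This proves (7) unless both terms on the left are positive.

In that case $\alpha_l\ge\beta_{i'}+d_{li'}>\alpha_{i'}+d_{li'}$. Claim (a) and $z_{i'j'}=0$ give

$$
z_{li'}+z_{lj'}+(r_{i'}-s_{i'})\le r_l<r_{i'}.
$$

So $z_{li'}+z_{lj'}<s_{i'}$. The same argument gives $z_{li'}+z_{lj'}<s_{j'}$, and (7) follows.

Multiply (7) by $p_l$ and sum to get $q_{i'}+q_{j'}\le p_{i'}+p_{j'}+q_j$. Since $q_{i'}>q_j$, we obtain $q_{j'}<p_{i'}+p_{j'}$. On the other hand, $z_{ij}=s_j$ by (4), so $q_j\ge p_i+p_j$. As $\beta_j<\beta_{j'}$, conditions (5) yield

$$
p_i+p_j\le\lambda_j+\eta\beta_j,\qquad p_{i'}+p_{j'}>\lambda_{j'}+\eta\beta_{j'}.
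$$

Recall that $\eta M<1$ and that the data are integers. If $\beta_{j'}>0$, then $\lambda_{j'}=U$, so $p_i+p_j\le U<p_{i'}+p_{j'}$. Otherwise $\beta_j<0$ and $\lambda_j=L$, so $p_i+p_j<L\le p_{i'}+p_{j'}$. In both cases the two pairs have different types, a contradiction. □

**Theorem 1** *For any metric and any $\delta$-partition of weight $W$ with uniform blocks, system (3) is valid, is $11\delta$-strong, and has size $O(\delta^{-1}W\log U)$.*

*Proof* Each block has $O(\delta^{-1}\log U)$ classes, and each class contributes $O(|A|+|B|)$ to the size.

For validity, take a plan. For every block $b=A\times B$ and every center $j\in B$ that draws a positive population from $A$, let $t$ be its class. Set $v^b_{jt}=1$, set $w^b_{jt}$ to this population, and set $u^b_{it}=1$ for the populated units $i\in A$ assigned to $j$. Set the other $u,v,w$ variables to zero, and define $\bar v$ by (3b). All constraints hold when $\theta$ is the cost of the plan.

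For strength, take a solution of (3), a number $\Theta<H(s)$, and prices from Lemma 3. Constraints (3e) and (3f) give

$$
p_i(1-s_i)\alpha_i=\sum_{b,t}p_iu^b_{it}\alpha_i,\qquad s_j\psi(\beta_j)-p_js_j\beta_j\ge\sum_{b,t}w^b_{jt}\beta_j.
$$

Write $\rho'_b=(1+\delta)\rho_b$. Each pair $i\ne j$ lies in exactly one block $b$, and there $d_{ij}\le\rho'_b$. Together with (3a), this gives $\Phi(\alpha,\beta)\le\sum_{b,t}\Phi_{bt}$, where, with indices suppressed,

$$
\Phi_{bt}=\sum_{i\in A}p_iu_i\alpha_i-\sum_{j\in B}w_j\beta_j-\sum_{i\in A,\,j\in B}p_iv_j(\alpha_i-\beta_j-\rho')^+.
$$

For real $\tau$, let $I_\tau=\{i\in A\mid\alpha_i>\tau\}$ and $J_\tau=\{j\in B\mid\beta_j+\rho'\le\tau\}$. The quantity $(\alpha_i-\beta_j-\rho')^+$ is the measure of the set of $\tau$ with $i\in I_\tau$ and $j\in J_\tau$. Since supplies and demands have equal totals by (3d),

$$
\Phi_{bt}=\rho'w(B)+\int_{-\infty}^{\infty}\operatorname{ex}(I_\tau,J_\tau)\,d\tau.
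$$

We claim that the integral is at most $5\delta\rho'w(B)$. This follows from Lemma 2 if $w(B)=0$, so assume $w(B)>0$. Let $i$ maximize and $i'$ minimize $\alpha$ over $A\cap P$. Let $j$ minimize and $j'$ maximize $\beta$ over $B\cap C$. By the second part of Lemma 2, the integrand can be positive only if

$$
\max\{\alpha_{i'},\beta_j\}\le\tau<\min\{\alpha_i,\beta_{j'}\}+\rho'.
$$

The block is uniform, and $A\cup B$ has diameter at most $2\rho'$. By Lemma 3, this interval has length at most $5\rho'$. The first part of Lemma 2 now proves the claim.

Summing over blocks and classes and using (3g),

$$
\Theta<\Phi(\alpha,\beta)\le(1+\delta)(1+5\delta)\,\theta\le(1+11\delta)\,\theta.
$$

Since $\Theta<H(s)$ was arbitrary, $H(s)\le(1+11\delta)\theta$. □

## 4 Application in Political Districting

Let $d$ be shortest-path distance in a connected planar graph $G$ with positive integer edge lengths, and let $\Delta\ge2$ bound its diameter. To apply Theorem 1 we need a partition of small weight. We use two known facts.

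- *Separators* (Lipton and Tarjan [17], applied to a shortest-path tree). For every $X\subseteq V$ there is a union $Q$ of two shortest paths such that $X\setminus Q$ splits into sets $X_1,X_2$ of size at most $2|X|/3$, and every path from $X_1$ to $X_2$ meets $Q$.
- *Balls* [8, 4]. The balls of an unweighted planar graph have VC-dimension at most four. By the Sauer–Shelah lemma, they have $O(m^4)$ distinct intersections with any set of $m$ vertices.

The portals in the next proof come from Thorup's distance oracle [18]. The use of VC-dimension to count distance patterns follows Li and Parter [15]. We must also ensure that no pair is covered twice.

**Lemma 4** *There is a $\delta$-partition in which each unit belongs to $O(\delta^{-8}\log n\log\Delta)$ blocks.*

*Proof* Apply the separator fact to $X=V$, and let $X_0=X\cap Q$. Apart from $X_1\times X_1$ and $X_2\times X_2$, there are seven products $X_a\times X_c$. For each pair $(i,j)$ in these products, every $i$–$j$ path meets $Q$. Recurse on $X_1$ and $X_2$, always in the whole graph $G$, until the sets have at most one element. Each unit occurs in $O(\log n)$ products. It remains to partition the off-diagonal pairs of one product.

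Let $\gamma=1/\lceil16/\delta\rceil$. For $t=-1,0,\dots,\lceil\log_2\Delta\rceil+1$, choose on each path of $Q$ a maximal set of vertices at pairwise distance at least $\gamma2^t$. Call them *$t$-portals*. Every vertex of $Q$ is within $\gamma2^t$ of a $t$-portal. Because the two paths are shortest paths, a ball of radius $4\cdot2^t$ contains $O(1/\gamma)$ of these portals.

The *$t$-label* of a unit lists the $t$-portals within distance $2^t$ of it, with their distances rounded up to multiples of $\gamma2^t$. Let $e_t(i,j)$ be the least sum of the two rounded distances over portals listed by both $i$ and $j$, or $\infty$ if there is none. Then $e_t(i,j)\ge d_{ij}$. If $d_{ij}\le(1-4\gamma)2^t$, a portal near a vertex where a shortest $i$–$j$ path meets $Q$ shows that

$$
e_t(i,j)\le d_{ij}+4\gamma2^t.\tag{8}
$$

Call the pair *$t$-close* if $e_t(i,j)\le2^t$. Thus $d_{ij}\le(1-4\gamma)2^t$ implies $t$-closeness, and $t$-closeness implies $d_{ij}\le2^t$. It follows that every $t$-close pair satisfies (8) and is close at all later scales.

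A pair of distinct units is not $(-1)$-close, but is close at the last scale. So there is a unique $t\ge0$ for which it is $t$-close and not $(t-1)$-close. For this $t$ we have $d_{ij}>2^{t-2}$, and (8) gives

$$
d_{ij}\le e_t(i,j)\le(1+\delta)d_{ij}.
$$

Group the pairs by $t$ and by the $t$- and $(t-1)$-labels of both ends. The labels determine $e_t$ and $e_{t-1}$, so each group is a product of two sets. It is therefore a $\delta$-block.

To count the blocks, fix a unit $i$ and a scale $t$. If $i$ and $j$ are $t$-close, all portals in the two labels of $j$ are within $2^{t+1}$ of $i$. These labels are therefore determined by a fixed list of $O(\gamma^{-2})$ tests of the form $d_{jx}\le r$, where $x$ is a portal and $r\le2^t$ may be taken to be an integer.

Subdivide $G$ into unit edges. For each test, attach to $x$ a new path of length $2^t+1-r$. The graph remains planar, and the test succeeds exactly when the end of this path is in the ball of radius $2^t+1$ around $j$. So there are $O(\gamma^{-8})$ possible outcomes, and $i$ belongs to $O(\gamma^{-8})$ blocks at this scale. □

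**Theorem 2** *Let $G$ be a connected planar graph with positive integer edge lengths and diameter at most $\Delta$. For every $\varepsilon\in(0,1]$ there is a valid $\varepsilon$-strong formulation of size*

$$
O(\varepsilon^{-9}\,n\log^2n\,\log\Delta\,\log U).
$$

*It can be written down in time polynomial in the input length and $1/\varepsilon$. One factor $\log n$ can be omitted if every unit has population below $L/2$.*

*Proof* Take $\delta=1/\lceil11/\varepsilon\rceil$, and apply Lemma 4, Lemma 1, and Theorem 1. The construction uses only shortest paths, separators, sorting, and grouping by labels. □

We can now strengthen the model of [21] while keeping its description of contiguity.

**Corollary 1** *Add the formulation of Theorem 2 for hop distances to model (2), sharing the variables $s$ and setting $\theta=f(\vec E)$. The resulting model has size $O(\varepsilon^{-9}n\log^3n\log U)$ and the same integer solutions in the original variables. Under any additional constraints on $s$, its relaxation has value at least $1/(1+\varepsilon)$ times that of the Hess relaxation under the same constraints.*

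*Proof* In an integer solution of (2), each out-tree has population between $L$ and $U$, so the forest defines a plan. The value $f(\vec E)$ is the population-weighted depth of the forest, which is at least the cost of the plan. By validity, and since (3g) allows $\theta$ to increase, the solution extends to (3). Every fractional solution satisfies $H(s)\le(1+\varepsilon)f(\vec E)$. The size bound uses $\Delta\le n$. □

All new variables are continuous. Theorem 1 also applies beyond planar graphs.

**Corollary 2** *Fix $r$ and $\varepsilon>0$. Connected $K_r$-minor-free graphs with positive integer edge lengths admit valid $\varepsilon$-strong formulations of size $n\log^{O(1)}(n\Delta)\log U$, where the exponent depends on $r$ and $\varepsilon$.*

*Proof* For fixed $\delta\in(0,1)$, Chang et al. [7] construct a bounded number of trees $T$ containing $V$ such that $d\le\min_Td_T\le(1+\delta)d$. Prune each tree to fewer than $2n$ vertices, cap its edge lengths at $\Delta$, and round them up to positive multiples of $\delta/(2n)$. Then $d\le\min_Td_T\le(1+2\delta)d$.

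After scaling, apply Lemma 4 to each tree. The common refinement of the resulting partitions, restricted to $V$, is a $5\delta$-partition for $d$. Each unit belongs to $\log^{O(1)}(n\Delta)$ of its blocks. For small enough $\delta$, Lemma 1 and Theorem 1 finish the proof. □

### 4.1 A linear-size formulation for Euclidean distances

If distances are Euclidean and the benchmark is $H^\circ$, all logarithms can be removed. We use the well-separated pair decomposition of Callahan and Kosaraju [5]. For $n$ points in the plane, it provides a rooted tree with $O(n)$ nodes and leaf set $V$, each node being identified with the leaves below it. It also provides $O(n/\delta^2)$ products $A\times B$ of nodes that partition the ordered pairs of distinct points. In each product, both sides have diameter at most $\delta\rho_{AB}$, where $\rho_{AB}$ is the distance between them.

Add the products $\{j\}\times\{j\}$, with $\rho=0$. Form a network from two copies of the tree, the first directed toward the root and the second away from it. For each product, add an arc from $A$ in the first copy to $B$ in the second, with flow $\varphi_{AB}$. Agarwal et al. [1] use such a network for transportation problems. We add capacities that depend on the centers.

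Leaf $i$ of the first copy supplies $p_i$, and leaf $j$ of the second demands $g_j$. Besides flow conservation and nonnegativity, we impose

$$
\varphi_{AB}\le p(A)\,s(B),\qquad Ls_j\le g_j\le Us_j,\qquad\theta\ge\sum\rho_{AB}\,\varphi_{AB},\qquad s\in\mathcal S.\tag{9}
$$

Each sum $s(B)$ is a variable, defined as the sum of the variables at the children of $B$.

**Theorem 3** *For points in the Euclidean plane, $\varepsilon\in(0,1]$, and $\delta=\varepsilon/4$, this formulation is valid and has size $O(n/\varepsilon^2)$. Every solution satisfies $H^\circ(s)\le(1+\varepsilon)\theta$.*

*Proof* The size bound is immediate. For validity, route the population of $i$ to its center $j$ through the product containing $(i,j)$.

For the last claim, duality gives $H^\circ(s)=\sup\Phi^\circ$, where

$$
\Phi^\circ(\alpha,\beta)=\sum_ip_i\alpha_i-\sum_js_j\psi(\beta_j)-\sum_{i,j}p_is_j(\alpha_i-\beta_j-d_{ij})^+.\tag{10}
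$$

Given $\Theta<H^\circ(s)$, choose prices as in Lemma 3, with $\Phi^\circ$ in place of $\Phi$. The diagonal of $z$ is no longer fixed, and (4) now holds for all pairs. If $\alpha_a>\alpha_c+d_{ac}$, the argument for (a) gives $z_{al}\ge z_{cl}$ for every $l$, contradicting $r_a<r_c$. In the same way, $\beta_a>\beta_c+d_{ac}$ contradicts $q_a>q_c$. So $\alpha$ is 1-Lipschitz on $P$, and $\beta$ is 1-Lipschitz on $C$.

Decompose the flow into paths. A path through $A\times B$ starts in $A\cap P$ and ends in $B\cap C$. Let $\overline\alpha,\underline\alpha$ and $\overline\beta,\underline\beta$ be the extreme prices on these sets, and let $\overline d\le(1+2\delta)\rho_{AB}$ be the largest distance in the product. Since $s_j\psi(\beta_j)\ge g_j\beta_j$ and $\varphi_{AB}\le p(A)s(B)$, the value $\Phi^\circ$ is at most the sum, over products with positive flow, of

$$
\varphi_{AB}(\overline\alpha-\underline\beta)-\varphi_{AB}(\underline\alpha-\overline\beta-\overline d)\le(1+4\delta)\rho_{AB}\,\varphi_{AB}.
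$$

Hence $\Theta<(1+\varepsilon)\theta$, and the claim follows. □

With the decomposition of Har-Peled and Mendel [13], the same proof gives size $O(n)$ for fixed $\varepsilon$ in every metric of bounded doubling dimension.

## 5 A Lower Bound for Exact Formulations

The Hess model gives a valid $0$-strong formulation of size $O(n^2)$. We show that this is optimal up to a logarithmic factor, whatever auxiliary variables are used. The proof is a fooling-set argument [20, 10].

**Theorem 4** *For infinitely many $n$ there is a planar instance, with integer edge lengths and populations of magnitude $O(n)$, on which every valid $0$-strong formulation has $\Omega(n^2/\log n)$ inequalities. This remains true with $H^\circ$ in place of $H$.*

*Proof* **The instance.** Let $m\ge2$, $L=U=2^m-1$, $N=\lceil U/m\rceil$, $\Lambda=10U$, and $k=Nm+2$. Indices range over $0\le i,\ell<U$, $0\le t<m$, and $1\le a\le N$. The graph has a hub $h$ and the following parts:

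- a path $u_0,\dots,u_{U-1}$ with unit edges;
- vertices $c_\ell$, joined to $u_\ell$ by an edge of length $2\Lambda$ and to $h$ by an edge of length $\Lambda-\ell+1$;
- vertices $r_t$, joined to $h$ by edges of length $\Lambda$;
- vertices $b_a$, joined to $u_0$ by edges of length $2\Lambda$;
- for each $(a,t)$, a path $b_a,o_{at},e_{at},f_{at},e'_{at},h$ with edge lengths $2\Lambda,2\Lambda,2\Lambda,2\Lambda,\Lambda$.

The first two parts form a subdivided fan, and the last two are series-parallel connections between $u_0$ and $h$. So the graph is planar, and $n=\Theta(U)$. The nonzero populations are

$$
p(u_i)=1,\qquad p(r_t)=p(o_{at})=2^t,\qquad p(f_{at})=U-2^t.
$$

Call the vertices $b_a,c_\ell,e_{at},e'_{at}$ *sites*. A path from a populated vertex to a site that passes through another site has length at least $4\Lambda-3U$. Therefore the only smaller distances between populated vertices and sites are

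$$
d(u_i,b_a)=2\Lambda+i,\qquad d(u_i,c_\ell)=2\Lambda+|i-\ell|,\qquad d(r_t,c_\ell)=2\Lambda-\ell+1,
$$

$$
d(r_t,e'_{at'})=d(o_{at},b_a)=d(o_{at},e_{at})=d(f_{at},e_{at})=d(f_{at},e'_{at})=2\Lambda.
$$

**The plans.** For each $(a,\ell)$, write $U-\ell=\sum_{t\in T}2^t$. Plan $(a,\ell)$ has the following districts:

- center $b_a$, with the $u_i$ for $i<\ell$ and the $o_{at}$ for $t\in T$;
- center $c_\ell$, with the $u_i$ for $i\ge\ell$ and the $r_t$ for $t\notin T$;
- for $t\in T$, center $e'_{at}$, with $f_{at}$ and $r_t$;
- for every other pair $(a',t)$, center $e_{a't}$, with $f_{a't}$ and $o_{a't}$.

The remaining unpopulated vertices are assigned arbitrarily. There are $k$ districts, each of population $U$.

**The inequalities.** For $1\le a^*\le N$ and $1\le\ell^*\le U$, set

$$
\beta(c_\ell)=\ell-1,\qquad\beta(b_{a^*})=-1,\qquad\beta(e_{at})=-1\quad\forall a,t,
$$

and let $\beta$ be zero elsewhere. Set $\alpha(r_t)=\alpha(f_{at})=2\Lambda$ and $\alpha(o_{at})=2\Lambda+\beta(b_a)$. Set $\alpha(u_i)=2\Lambda+i$ for $i<\ell^*$, and $\alpha(u_i)=2\Lambda+i-1$ otherwise.

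Let inequality $(a^*,\ell^*)$ be $\theta\ge\Phi^\circ(\alpha,\beta)$. By (10) it is linear in $(s,\theta)$, and it is implied by $\theta\ge H^\circ(s)$. At a plan that assigns each unit $x$ to center $\sigma(x)$, its slack is

$$
\sum_xp_x\Big[\big(\beta_{\sigma(x)}+d_{x\sigma(x)}-\alpha_x\big)^++\sum_{j\ne\sigma(x)}s_j\big(\alpha_x-\beta_j-d_{xj}\big)^+\Big].
$$

Call $\beta_j+d_{xj}$ the *offer* of center $j$ to $x$. The slack is zero exactly when each populated $x$ gets an offer of at most $\alpha_x$ from its own center and of at least $\alpha_x$ from every other center.

Consider plan $(a,\ell)$. The listed distances show that this condition always holds at the $r$, $o$, and $f$ vertices. At $u_i$, only two centers matter. Center $c_\ell$ offers $2\Lambda+i-1$ if $i\ge\ell$, and at least $2\Lambda+i+1$ otherwise. Center $b_a$ offers $2\Lambda+i-1$ if $a=a^*$, and $2\Lambda+i$ otherwise. Hence the inequality is tight exactly when

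$$
(a\ne a^*\text{ and }\ell\le\ell^*)\qquad\text{or}\qquad(a=a^*\text{ and }\ell\ge\ell^*).\tag{11}
$$

**Counting.** Take a valid formulation that implies $\theta\ge H^\circ(s)$, and fix an extension of each plan. By Farkas' lemma, the slack of each inequality $(a^*,\ell^*)$ equals, on the feasible region, a nonnegative constant plus a nonnegative combination of the slacks of the formulation. The constant is zero because the inequality is tight at some plan.

By (11), inequality $(a,\ell+1)$ is not tight at plan $(a,\ell)$. So some inequality $K(a,\ell)$ of the formulation has both a positive multiplier for $(a,\ell+1)$ and positive slack at plan $(a,\ell)$.

Suppose $K(a,\ell)=K(a',\ell')$ for distinct pairs with $\ell\le\ell'$. Then inequality $(a,\ell+1)$ is not tight at plan $(a',\ell')$, and inequality $(a',\ell'+1)$ is not tight at plan $(a,\ell)$. By (11), the first statement is false if $a=a'$, and the second is false if $a\ne a'$. So the formulation has at least $NU=\Omega(n^2/\log n)$ inequalities. □

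On the same instances, Theorem 2 gives size $O(n\log^4n)$ for every fixed $\varepsilon>0$.

## 6 Conclusion and Future Work

In planar graphs, population balance can be imposed with almost the full strength of the Hess model at near-linear size, alongside a perfect description of contiguity. Quadratic size, up to a logarithm, is needed only to match the Hess bound exactly. These statements compare relaxations and do not bound the integrality gap, which is already unbounded for the standard relaxation of capacitated $k$-median [16].

Three questions remain. First, can size $O(n)$ be reached in all planar graphs for fixed $\varepsilon$? Second, does Theorem 2 extend to the squared distances originally used by Hess et al.? Our price comparisons rely on the triangle inequality. Third, can the approach be made practical? The worst-case dependence on $\varepsilon$ is large, but Theorem 1 accepts any partition into uniform blocks, so one can search for small partitions of actual census graphs. System (3) could also be generated gradually, in the manner of Benders decomposition [3] or column-and-row generation for the $p$-median problem [6].
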